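# The price of continuity in growth optimal investment with costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a growth optimal investor in a discrete time IID market with proportional transaction costs can use a stationary policy that is continuous in the portfolio. Iyengar showed that continuous policies come within any $\epsilon>0$ of the optimal growth rate. We show that $\epsilon$ cannot be taken to be zero. For every common cost rate $\lambda\in(0,1)$ we construct a market with four assets and seven non-negative price relative vectors in which every continuous stationary policy is strictly suboptimal, provided short sales are prohibited or the margin is large enough. Four is the least possible number: with a common cost rate and no short sales, every market with at most three assets has a continuous optimal policy. We also show that the best $L$-Lipschitz policy always loses $O(1/L)$ in growth rate, and that this order is attained in the worst case over our four-asset markets.

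## 1 Introduction

In this work we ask how regular a growth optimal trading rule can be when trading is costly. An investor divides wealth among $m$ assets whose price relative vectors are independent and identically distributed (IID), and pays a fee proportional to each trade. A stationary policy assigns a target portfolio to each current portfolio. One would like this map to be continuous, so that a small error in the valuation of the holdings causes only a small change in the trade.

Without costs there is no difficulty. Kelly [10] and Breiman [4] showed that a constant target is optimal, and Algoet and Cover [2] developed the theory for ergodic markets. Iyengar and Cover [8] added costs to horse race markets. For general IID markets with costs, Iyengar [7, Theorems 2 and 3] proved that there is a *measurable* optimal stationary policy and, for each $\epsilon>0$, a *continuous* $\epsilon$-optimal one. The second result uses a selection theorem of Kucia and Nowak [11] and gives no modulus of continuity. It is central to [7]: it makes the portfolio process weak Feller, and it supplies the connected no-trade set.

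Abrams and Karmarkar [1] had earlier studied multi-asset no-trade regions in investment and consumption problems. Palczewski and Stettner [12] later obtained Markov optimal strategies in models with economic factors and fixed costs, and Pitera and Stettner [13] treated the risk sensitive criterion in IID markets. These results construct optimal strategies from selectors of Bellman equations or inequalities. We know of no earlier result that decides whether a continuous growth optimal policy always exists, or that bounds the loss of regular policies from below.

Concavity does not decide the question, since the optimal trade need not be unique. Nor is it enough to find a Bellman equation without a continuous selector. A policy may act badly at transient portfolios and still be growth optimal, so a counterexample must force every good policy to keep returning to the discontinuity.

We prove the following.

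(a) For every common cost rate $\lambda\in(0,1)$ there is a four-asset market with seven outcomes in which no continuous stationary policy is growth optimal. Moreover, no optimal stationary policy induces a weak Feller chain. Short sales are either prohibited or subject to a sufficiently large margin. As in a horse race, some price relatives are zero.

(b) With at most three assets a continuous optimal policy exists if no asset is dominated by another. It also exists if the cost rates are equal and short sales are prohibited. The market in (a), without short sales, belongs to both classes, so four assets is the exact threshold in each.

(c) Every market has an $\epsilon$-optimal policy with Lipschitz constant $O(1/\epsilon)$, uniformly in the market distribution.

(d) The order in (c) is sharp over the markets in (a). Without short sales it is also sharp over markets with strictly positive price relatives and smooth densities. The exponent cannot be improved even if the constant is allowed to depend on the market.

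Section 2 describes the model. Section 3 gives the positive results, and Section 4 gives the counterexample and the lower bounds. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Problem formulation

We use the model of [7]. The price relative vectors $X_1,X_2,\dots$ are IID copies of a non-negative vector $X=(X(1),\dots,X(m))$. Throughout we assume $\mathbf E\,|\log\|X\||<\infty$, where $\|\cdot\|$ is the $\ell^1$ norm. A dollar of asset $i$ is bought for $1+\lambda_i$ and sold for $1-\lambda_i$, where $0\le\lambda_i<1$. We write $zx$ for the coordinatewise product of two vectors and $z\cdot x$ for their inner product.

A *position* $y\in\mathbf R^m$ records the holdings valued at purchase prices. Put $\theta_i=(1-\lambda_i)/(1+\lambda_i)$ and $\Lambda=\prod_i[\theta_i,1]$. The cash needed to change the position by $d$ is
$$\phi(d)=\sum_i\big(d_i^+-\theta_id_i^-\big)=\max_{q\in\Lambda}q\cdot d .$$
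We write $y\succeq z$, and call $z$ *attainable* from $y$, if $\phi(z-y)\le0$. This relation is transitive.

For a margin $M\in(1,\infty]$, the admissible positions before and after trading form the convex cones
$$\widehat{\mathcal S}=\Big\{y\ne0:\ \sum_i y_i^-\le\frac1M\sum_i\theta_iy_i^+\Big\},\qquad 
\widehat{\mathcal K}=\{z\in\widehat{\mathcal S}:\ zX\in\widehat{\mathcal S}\text{ a.s.}\}.$$
Finite $M$ is the setting of [7], and $M=\infty$ prohibits short sales. The *portfolio* of $y$ is $[y]=y/\sum_iy_i$. Let $\mathcal S$ and $\mathcal K$ be the sets of portfolios in the two cones. With equal cost rates these are the portfolios of [7]. In general the two descriptions differ by a bi-Lipschitz change of variables.

A *strategy* chooses, as a measurable function of the past, a position $z_t\in\widehat{\mathcal K}$ attainable from $y_t$. Then $y_{t+1}=z_tX_t$. Its growth rate is $\liminf_t t^{-1}\mathbf E\log S_t$, where $S_t$ is the wealth at time $t$. The optimal growth rate is $g^*$, and the *loss* of a strategy is $g^*$ minus its growth rate.

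A *stationary policy* is a Borel map $\pi:\mathcal S\to\mathcal K$. It trades $y$ to the largest attainable multiple of $\pi([y])$. Its modulus of continuity is
$$\omega_\pi(r)=\sup\{\|\pi(b)-\pi(b')\|:\ \|b-b'\|\le r\}.$$

## 3 Results for general IID markets

We start from the Bellman equation. The next lemma is the homogeneous form of Theorems 1 and 2 of [7]. We include a short proof because we need estimates that are uniform in the distribution.

**Lemma 1** *There is a concave function $V$ on $\widehat{\mathcal S}$, non-decreasing for $\succeq$, such that $V(ty)=V(y)+\log t$ for $t>0$ and*
$$V(y)+g^*=\max\{Q(z):z\in\widehat{\mathcal K},\ y\succeq z\},\qquad Q(z)=\mathbf EV(zX).\tag{1}$$
*On $\mathcal S$ the function $V$ is bounded and Lipschitz, with constants depending only on $m$ and a lower bound for $\gamma=\frac12(1-1/M)\min_i\theta_i$. Define the gap of a trade by $\Gamma(y,z)=V(y)+g^*-Q(z)\ge0$. Then the loss of any strategy equals*
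$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbf E\,\Gamma(y_t,z_t).\tag{2}$$

Averaging optimal trades over nearby portfolios, as in Cellina's approximate selection method [5], makes Theorem 3 of [7] quantitative.

**Theorem 1** *There is a constant $C$, depending only on $m$, the cost rates and $M$, such that for every $\epsilon\in(0,1]$ some stationary policy with Lipschitz constant at most $C/\epsilon$ has loss at most $\epsilon$ from every initial portfolio.*

Call asset $i$ *dominated* if $X(i)\le X(j)$ a.s. for some $j\ne i$.

**Theorem 2** *Let $m\le3$. Suppose that either (i) no asset is dominated, or (ii) the cost rates are equal and $M=\infty$. Then there is a continuous stationary policy that is growth optimal from every initial portfolio.*

The proof shows that continuity can fail only where several trades are optimal and all of them leave some costly asset untouched. Unless an asset is dominated, such a tie needs three further assets. This suggests how to look for a counterexample.

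## 4 Four asset markets

Fix a common cost rate $\lambda\in(0,1)$ and put
$$\theta=\frac{1-\lambda}{1+\lambda},\quad \ell=\frac{\theta^2}{10},\quad h=1-\ell,\quad\rho=\theta^{1/3},\quad\alpha=\rho(1-\rho),\quad a=\theta\alpha .$$
For small $\eta>0$ and large $T$, the market $\mathcal M(\eta,T)$ has the following distribution.

| Outcome | Price relatives | Probability |
|---|---|---|
| $\mathsf D_1$ | $(1,\ 0,\ \ell,\ 1/(3T))$ | $1/2$ |
| $\mathsf D_2$ | $(1,\ 0,\ \ell,\ 1)$ | $\eta$ |
| $\mathsf D_3$ | $(1,\ 0,\ \ell,\ 1/\eta)$ | $\rho\eta/2$ |
| $\mathsf D_4$ | $(1,\ 0,\ \ell,\ \eta T)$ | $1/T$ |
| $\mathsf U_1$ | $(0,\ 1,\ h,\ a)$ | the remainder |
| $\mathsf U_2$ | $(0,\ 1,\ h,\ T)$ | $\eta/T$ |
| $\mathsf N$ | $(1,\ 1,\ 1,\ T)$ | $\eta^2/T$ |

Assets 1 and 2 are bets on a two-horse race, which is called off in outcome $\mathsf N$. Asset 3 is a fund with $X(3)=\ell X(1)+hX(2)$. Asset 4 is a lottery ticket. No asset is dominated.

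**Theorem 3** *For every $\lambda\in(0,1)$ there are $\eta,c\in(0,1)$ with the following property. Let $T\ge e^{1/\eta}$, $M\in[1/\eta,\infty]$ and $n\ge1$. In the market $\mathcal M(\eta,T)$, every stationary policy with $\omega_\pi(T^{-n})\le c$ has loss at least $(c/T)^n$ from every initial portfolio.*

The mechanism is as follows. After a $\mathsf D$ outcome the investor must restore the exposure to horse 2, either directly or through the fund. If he holds no tickets, a whole segment of mixtures is optimal. Once a mixture is bought, changing it is costly.

A holding $u$ of tickets breaks the tie. For $u$ of order $1/T$, the jackpot $\mathsf U_2$ favors the fund. For $u$ of order $1/(\eta T)$, the more likely jackpot $\mathsf D_4$ favors the direct bet. The outcome $\mathsf N$ multiplies $u$ by $T$ and changes nothing else, so these preferences are inherited at $u\asymp T^{-n}$ and $u\asymp T^{-n}/\eta$ for every $n$. The optimal mixture therefore oscillates as $u\downarrow0$. Such oscillation is familiar from renewal equations on a lattice [6, Chapter XI].

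Finally, $\mathsf D_3$ makes it profitable to buy tickets after $\mathsf U_1$, and to keep them without buying more during a run of $\mathsf D$ outcomes. Every scale of $u$ is therefore visited with positive frequency.

In the corollaries, $\eta$ and $c$ are the constants of Theorem 3, $T\ge e^{1/\eta}$ and $M\ge1/\eta$.

**Corollary 1** *In $\mathcal M(\eta,T)$ no continuous stationary policy is growth optimal, and no optimal stationary policy induces a weak Feller chain on $\mathcal S$. With a common cost rate $\lambda>0$ and no short sales, every IID market with $m$ assets has a continuous optimal stationary policy if and only if $m\le3$.*

Because $c$ does not depend on $T$, the same construction shows that Theorem 1 is sharp.

**Corollary 2**

*(a) For $L\ge ce^{1/\eta}$, every $L$-Lipschitz stationary policy has loss at least $c^2/L$ in $\mathcal M(\eta,L/c)$.*

*(b) For each $\xi>0$ there are a market $\mathcal M(\eta,T)$ and $c'>0$ such that, for all $L\ge1$, every $L$-Lipschitz stationary policy has loss at least $c'L^{-1-\xi}$.*

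*(c) Let $M=\infty$ and $L\ge ce^{1/\eta}$. There is a four-asset market, with a smooth density compactly supported in $(0,\infty)^4$, in which every $L$-Lipschitz stationary policy has loss at least $c^2/(2L)$.*

## 5 Conclusion

The $\epsilon$ in the continuity theorem of [7] is necessary. With equal costs and no short sales, it can be removed in all markets exactly when there are at most three assets. With four assets the worst-case loss of the best $L$-Lipschitz policy is of order $1/L$.

Our example has some special features. It contains an exactly redundant asset and zero price relatives. Corollary 2(c) shows that the quantitative bound needs neither, but we have not shown that continuous optimal policies can fail to exist when all price relatives are strictly positive. Our lower bounds do not cover small margins. Theorem 2 also leaves open markets that combine a dominated asset with unequal costs or short sales.

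## Appendix

### Proof of Lemma 1

For $y\in\widehat{\mathcal S}$ and $q\in\Lambda$, the margin condition gives
$$\gamma\|y\|\le-\phi(-y)\le q\cdot y\le\|y\|.\tag{3}$$
Thus the wealth of $y$ lies between $\gamma\|y\|$ and $\|y\|$, and $y\succeq z\in\widehat{\mathcal S}$ implies $\gamma\|z\|\le\|y\|$. By (3) and the subadditivity of $\phi$, any $y,y'\in\widehat{\mathcal S}$ satisfy
$$y\succeq wy',\qquad w=\max\Big\{\frac{\gamma\|y\|}{\|y'\|},\ 1-\frac{\|y-y'\|}{\gamma\|y'\|}\Big\}.\tag{4}$$

Let $\mathcal V$ be the set of concave, $\succeq$-monotone functions with $V(ty)=V(y)+\log t$ and $V(\mathbf 1)=0$. It is convex and contains $\log(\mathbf 1\cdot y/m)$. By (4) its members are uniformly bounded and uniformly Lipschitz on $\mathcal S$, so it is compact in $C(\mathcal S)$.

Let $\mathcal TV$ be the right side of (1), with a supremum in place of the maximum. It is finite, since a multiple of $\mathbf 1$ is attainable and attainable positions are bounded. The operator $\mathcal T$ preserves concavity, monotonicity and homogeneity, and is non-expansive. By Schauder's theorem, $V\mapsto\mathcal TV-\mathcal TV(\mathbf 1)$ has a fixed point. So $\mathcal TV=V+g$ for a constant $g$.

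Set $V(0)=-\infty$. By Fatou's lemma $Q$ is upper semicontinuous on the closure of $\widehat{\mathcal K}$, and it equals $-\infty$ off $\widehat{\mathcal K}$. Hence the maximum is attained, and there is a Borel maximizer [3, Proposition 7.33]. Every strategy satisfies
$$\mathbf EV(y_{n+1})=V(y_1)+ng-\sum_{t\le n}\mathbf E\,\Gamma(y_t,z_t),$$
and $V(y_t)-\log S_t$ is bounded. This gives $g=g^*$ and (2). ∎

Let $\Psi(y)$ be the set of maximizers in (1). It is convex and compact, and $\Psi$ has a closed graph. Also $\phi(z-y)=0$ for $z\in\Psi(y)$, since otherwise $z$ could be scaled up.

### Proof of Theorem 1

Here $C$ denotes constants depending only on $m$ and $\gamma$. Let $r\le\gamma/4$, let $\{b^j\}$ be a maximal $r$-separated subset of $\mathcal S$, and choose $z^j\in\Psi(b^j)$. By (3) and $\phi(z^j-b^j)=0$, we have $\gamma\le\|z^j\|\le C$.

At each $b\in\mathcal S$, at most $5^m$ of the numbers $(2r-\|b-b^j\|)^+$ are non-zero, and their sum is at least $r$. Normalize them to weights $\chi_j(b)$ with sum one, and put
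$$\zeta(b)=\sum_j\chi_j(b)z^j\in\widehat{\mathcal K},\qquad\pi(b)=[\zeta(b)].$$
Then $\pi$ is $(C/r)$-Lipschitz.

The point $\bar b=\sum_j\chi_j(b)b^j$ is within $2r$ of $b$, and $\bar b\succeq\zeta(b)$. By (4), $b\succeq(1-2r/\gamma)\zeta(b)$. Concavity gives
$$Q(\zeta(b))\ge\sum_j\chi_j(b)V(b^j)+g^*\ge V(b)+g^*-Cr.$$
So every gap of $\pi$ is at most $Cr$. Take $r$ to be a small multiple of $\epsilon$ and use (2). ∎

### Proof of Theorem 2

Assume (i). The function $e^V$ is positive, quasi-concave and homogeneous of degree one, hence concave. For $z,z'\in\Psi(b)$ we therefore have
$$V\big(\tfrac12(z+z')X\big)\ge\log\tfrac12\big(e^{V(zX)}+e^{V(z'X)}\big)\ge\tfrac12V(zX)+\tfrac12V(z'X).$$
The two ends have equal expectations, so
$$V(zX)=V(z'X)\quad\text{a.s.}\tag{5}$$

We show that $\Psi$ is lower semicontinuous. Where $\Psi(b)$ is a single point, this follows from the closed graph. Otherwise let $z$ be in the relative interior of $\Psi(b)$. We claim that $z_k\ne b_k$ whenever $\theta_k<1$.

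Suppose not. The function $\phi$ is constant on $\Psi(b)-b$, so each of its convex summands is affine there. The $k$th summand has a kink at zero, so no optimal trade involves asset $k$. If $m\le2$, this forces $\Psi(b)=\{b\}$, a contradiction. If $m=3$, let $i,j$ be the other assets. All optimal trades lie on the two rays generated by $\theta_ie_j-e_i$ and $\theta_je_i-e_j$. After relabeling, two optimal positions differ by $d=t(\theta_ie_j-e_i)$ with $t>0$. On the event $X(i)>X(j)$, which has positive probability, we have $\phi(dX)<0$. The two positions then have different values of $V$ after the market move, contrary to (5). This proves the claim.

By the claim, $\phi$ agrees near $z-b$ with a linear function $d\mapsto q\cdot d$, where $q\in\Lambda$. So $z$ is a local, and hence global, maximizer of $Q$ on $\{z'\in\widehat{\mathcal K}:q\cdot z'\le q\cdot b\}$. For $b'$ near $b$, the position $z\,(q\cdot b')/(q\cdot b)$ is attainable from $b'$. It maximizes $Q$ subject to $q\cdot z'\le q\cdot b'$, a constraint that all attainable positions satisfy. It therefore belongs to $\Psi(b')$. Relative interior points are dense in $\Psi(b)$, so $\Psi$ is lower semicontinuous.

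By Berge's theorem, the element of $\Psi(b)$ of least Euclidean norm is continuous in $b$. It defines an optimal policy by (2).

Now assume (ii), and suppose $X(i)\le X(j)$ a.s. Let $\Phi$ move the holding of asset $i$ into asset $j$. Then $y\succeq z$ implies $\Phi y\succeq\Phi z$, and $\Phi(zX)\le(\Phi z)X$. So if $(V,g)$ solves (1) for the market without asset $i$, then $\mathcal T(V\circ\Phi)\le V\circ\Phi+g$ in the full market. Hence deleting asset $i$ does not change the optimal growth rate. If $\pi$ is continuous and optimal in the smaller market, then $\pi\circ\Phi$ is so in the larger one. Delete assets until (i) applies. ∎

### Proof of Theorem 3

Fix $\theta$. Our aim is Lemma 5 below, which is asserted for all small $\eta$. If it failed, there would be a sequence of counterexamples with
$$\eta\to0,\qquad T\ge e^{1/\eta},\qquad M\ge1/\eta .$$
We work along such a sequence and pass to subsequences freely. All objects, including the integer $n$, may vary along it. Inequalities are asserted for all sufficiently late terms.

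We write $z\approx Z$ if the distance from $z$ to a fixed set or point $Z$ tends to zero. An estimate proved for every sequence $z\approx Z$ holds uniformly on any sets whose greatest distance from $Z$ tends to zero. We use this when an estimate is iterated.

**The limiting market.** By Lemma 1 we may assume that $V\to V_0$ uniformly on the simplex. Extend $V_0$ homogeneously, with $V_0(0)=-\infty$, and put
$$\mathsf D=(1,0,\ell,0),\qquad\mathsf U=(0,1,h,a),\qquad Q_0(z)=\tfrac12V_0(z\mathsf D)+\tfrac12V_0(z\mathsf U).$$
Each outcome $x$ other than $\mathsf D_1$ and $\mathsf U_1$ dominates $\mathsf D$ or $\mathsf U$ coordinatewise, and its probability $p_x$ satisfies $p_x(1+\log\|x\|)\to0$. Hence, if $z\in\widehat{\mathcal K}$ tends to $z^0$, then $z^0\ge0$ and $Q(z)\to Q_0(z^0)\in[-\infty,\infty)$. Every $z^0\ge0$ with $Q_0(z^0)$ finite lies in $\widehat{\mathcal K}$. It follows that $g^*$ has a limit $g_0$ and
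$$V_0(y)+g_0=\max\{Q_0(z):z\ge0,\ y\succeq z\}.\tag{6}$$
Moreover, if $y\to y^0\neq0$ and $\Gamma(y,z)\to0$, then every limit point of $z$ is a maximizer in (6) at $y^0$.

We bound (6) using prices inside the bid-ask spread, a device that goes back to [9]. Put
$$A(z)=\theta z_1+\ell z_3,\qquad B(z)=z_2+hz_3+az_4,\qquad\bar Q=\tfrac12\log(4AB).$$
Let $\beta=9\theta/(10h)<\theta$ and $\kappa=(1-\theta/10)/h\in(\theta,1)$. We use three vectors in $\Lambda$:
$$\begin{aligned}
q^D&=(\theta,1,1,\theta),&q^D\cdot z&=A+B+(\theta-a)z_4,\\
q^U&=(1,\theta,\theta,\theta),&q^U\cdot z&=A/\theta+\beta B+(\theta-\beta)z_2+(\theta-\beta a)z_4,\\
q^J&=(1,\kappa,1,\theta),&q^J\cdot z&=A/\theta+\kappa B+(\theta-\kappa a)z_4.
\end{aligned}$$
Define
$$F_D(y)=\log q^D\!\cdot y,\quad F_U(y)=\log q^U\!\cdot y+\tfrac12\log\tfrac\theta\beta,\quad F_J(y)=\log q^J\!\cdot y+\tfrac12\log\tfrac\theta\kappa .$$
By the inequality of arithmetic and geometric means,
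$$y\succeq z\ge0\quad\Longrightarrow\quad\bar Q(z)\le F_i(y),\qquad i=D,U,J.\tag{7}$$

When $q^D\cdot y=1$, equality for $i=D$ holds exactly if $z=z(s)$ for some $s\in[0,1]$, where
$$z(s)=\Big(\frac1{2\theta},\frac12,0,0\Big)+sv,\qquad v=\frac1{2h}\Big(-\frac\ell\theta,-h,1,0\Big).$$
When $q^U\cdot y=1$, equality for $i=U$ holds exactly if $z=z^U=(\frac49,0,\frac5{9\theta},0)$. Note that $A=B=\frac12$ at $z(s)$, that $A=\theta/2$ at $z^U$, and that $\ell z_3\le A/9$ at all these points. Direct calculation gives
$$q^D\cdot v=q^D\cdot(v\mathsf D)=q^U\cdot(v\mathsf U)=0,\qquad q^J\cdot(v\mathsf D)<0<q^J\cdot(v\mathsf U),\qquad\phi(\pm v)>0.\tag{8}$$

Let $I=\{z(s):\frac59\le s\le1\}$ and
$$\begin{aligned}
\mathcal Y_D&=\{(y_1,0,y_3,0)\ge0:\ q^D\cdot y=1,\ y_3\le\tfrac15\},\\
\mathcal Y_U&=\{(0,y_2,y_3,0)\ge0:\ q^U\cdot y=1,\ y_3\ge\tfrac5{9\theta}\},\\
\mathcal R&=\{z\ge0:\ z_4=0,\ 0<5\ell z_3\le A(z),\ 9hz_3\ge5B(z)\}.
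\end{aligned}$$
The cone $\mathcal R$ contains $I$ and $z^U$. For $z\in\mathcal R$ we have $z\mathsf D\in A(z)\mathcal Y_D$ and $z\mathsf U\in\theta B(z)\mathcal Y_U$.

Every point of $I$ is attainable from every point of $\mathcal Y_D$, by selling asset 1 and buying assets 2 and 3. This remains true if the bound $\frac15$ is relaxed to $\frac5{18}$. Likewise $z^U$ is attainable from every point of $\mathcal Y_U$, by selling assets 2 and 3 and buying asset 1.

**Lemma 2** *After a common constant is subtracted from $V$ and $V_0$, the following hold.*

*(a) $Q_0\le\bar Q$, with equality on $\mathcal R$.*

*(b) The set of maximizers in (6) is $I$ for $y\in\mathcal Y_D$, and is $\{z^U\}$ for $y\in\mathcal Y_U$.*

*(c) For any $y$, every maximizer in (6) has $A(z)>0$ and $5\ell z_3\le A(z)$.*

*(d) There is $R=R(\theta)>1$ such that $V_0(y)+g_0=F_J(y)$ whenever $y\ge0$, $y_1+y_2+y_3\le1/\theta$ and $y_4\ge R$.*

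**Proof:** (a) There is a constant $\bar g$ with $\frac12F_D(z\mathsf D)+\frac12F_U(z\mathsf U)=\bar Q(z)+\bar g$ for all $z\ge0$. Let $d_i$ be the maximum of $V_0+g_0-F_i$ on the simplex. Then
$$Q_0\le\bar Q+d,\qquad d=\bar g-g_0+\tfrac12(d_D+d_U).$$
By (6) and (7), $d_D\le d$ and $d_U\le d$. Hence $g_0\le\bar g$.

The function $f=Q_0-\bar Q$ is invariant under scaling. It is bounded below on $\mathcal R$, since $\|z\mathsf D\|\ge A$ and $\|z\mathsf U\|=B$. Let $f_*$ be its infimum there. The trades described before the lemma give
$$f_*\ge\bar g-g_0+\tfrac12f_*+\tfrac12f(z^U).\tag{9}$$
Since $f(z^U)\ge f_*$, we get $g_0=\bar g$, and then $d_D=d_U=d$. Subtract a constant so that $d=0$.

Take $y$ attaining $d_U$, and a maximizer $z$ at $y$. Then $F_U(y)=Q_0(z)\le\bar Q(z)\le F_U(y)$. So $z$ is a multiple of $z^U$, and $f(z^U)=0$. Now (9) gives $f_*\ge0$, which proves (a).

(b) By (a) and (7), the stated points are maximizers, and every maximizer has $f=0$ and gives equality in (7). It remains to exclude $z(s)$ with $s<\frac59$. If $f(z(s))=0$, then $V_0+g_0=F_U$ at $z(s)\mathsf U=(0,\frac{1-s}2,\frac s2,0)$. So $\frac\theta2z^U=(\frac{2\theta}9,0,\frac5{18},0)$ is attainable from that position. The trade has value zero at the prices $q^U$. If $s<\frac59$ it buys asset 3, whose price in $q^U$ is $\theta<1$, so its true cost is positive. This is a contradiction.

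(c) We have $A(z)>0$ because $Q_0(z)$ is finite. For $0<t<1$, the position $(1-t)z+t\theta z_3e_1$ is attainable from $z$. Also $e_1\succeq(\theta/A(z))\,z\mathsf D$. Optimality of $z$ therefore gives
$$\log\big(1-t+t\theta^2z_3/A(z)\big)+\log(1-t)\le0 .$$
Letting $t\downarrow0$ yields $\theta^2z_3\le2A(z)$, which is the claim.

(d) Put $W=q^J\cdot y$. Define $z$ by $z_2=y_2$, $z_4=0$, $A(z)=\theta W/2$ and $B(z)=W/(2\kappa)$. As $y_4\to\infty$, the vector $z/W$ tends uniformly to $(1-\zeta,0,\zeta,0)$, where $\zeta=1/(2\kappa h)\in[\frac12,\frac59]$. For large $y_4$, therefore, $z\in\mathcal R$, and the trade from $y$ to $z$ buys assets 1 and 3 and sells asset 4. Its cost is $q^J\cdot(z-y)=0$, and $Q_0(z)=\bar Q(z)=F_J(y)$. By (a) and (7), $z$ is a maximizer. ∎

**The ticket holding.** We return to the markets $\mathcal M(\eta,T)$.

**Lemma 3** *There are an integer $k\ge2$ and $c_1>0$, depending only on $\theta$, such that the following hold for $y\succeq z\in\widehat{\mathcal K}$.*

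*(a) If $z\approx z^U$ and $y_1=0$, then $\Gamma(y,z)\ge c_1(\eta^k-z_4)$.*

*(b) If $z\approx I$ and $0\le y_4\le\eta^k$, then $\Gamma(y,z)\ge c_1|z_4-y_4|$.*

**Proof:** Near $I$ and $z^U$ we have $z_1,z_3>0$. For such $z\in\widehat{\mathcal K}$, the margin condition after $\mathsf U_1$ gives $z_2^-\le\theta(hz_3+az_4^+)/M$. Conversely, if $z_4\ge0$ this inequality implies $z\in\widehat{\mathcal K}$, and we then call $z$ *regular*. Increasing a coordinate preserves admissibility and does not decrease $V$ or $Q$.

A *slope along $e_i$ near $Z$* means a difference quotient between two points $z$ and $z+te_i$, with $t>0$, that are both $\approx Z$. Any further restriction applies to both points. Slopes of convergent concave functions on an interval tend to the derivative of the limit at an interior point of differentiability. At the left endpoint the corresponding lower bound still holds. By Lemma 2(a) and the trades described before it, we obtain the following facts.

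- At regular points, the slope of $Q$ along $e_1$ is $\theta+o(1)$ near $I$ and $1+o(1)$ near $z^U$.
- Near $I$, the slope of $Q$ along $e_3$ is at least $1-o(1)$.
- At non-negative points near $\mathcal Y_D$, the slope of $V$ along $e_1$ is $\theta+o(1)$.

*Lower bounds along $e_4$.* For $0<l\le1$, let $P(l,j)$ be the statement that $V$ has slope at least $l-o(1)$ along $e_4$ at non-negative points near $\mathcal Y_D$ with $y_4\le\eta^j$. Since $y+te_4\succeq(1+\theta t/\|y\|)y$, the statement $P(\theta^2,1)$ holds. Assume $P(l,j)$. We deduce four bounds on slopes along $e_4$, each up to $o(1)$.

1. Near $z^U$, for $z_4\le\eta^{j+2}$, the slope of $Q$ is at least $\rho l/\theta=l/\rho^2$. Indeed, at regular points $\mathsf D_3$ alone contributes $(\rho/2)\,l/A(z^U)$. The bound extends to $z_4<0$ by concavity.

2. Near $\mathcal Y_U$, for $0\le y_4\le\eta^{j+3}$, the slope of $V$ is at least $\min\{1,l/\rho^2\}$. To see this, take $z\in\Psi(y)$, so that $z\approx z^U$. If $z_4\ge y_4+t$, then $z$ is regular and $y+te_4\succeq z+te_1$. Otherwise use $y+te_4\succeq z+te_4$ and item 1.

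3. Near $I$, for $z_4\le\eta^{j+4}$, the slope of $Q$ is at least $l'=\rho l+\alpha\min\{1,l/\rho^2\}$. The two terms come from $\mathsf D_3$ and $\mathsf U_1$. Negative $z_4$ is again covered by concavity.

4. The statement $P(l',j+5)$ holds. Argue as in item 2 with $e_3$ in place of $e_1$, using item 3 and $l'\le\rho+\alpha<1$.

If $l\le\rho^2$, then $l'=(\rho+1/\rho-1)l$, and this factor exceeds one. After a number of rounds depending only on $\theta$, we reach $P(l,j)$ with $l>\rho^2$. Put $k=j+4$. For $z_4\le\eta^k$, items 1 and 3 show that the slope of $Q$ along $e_4$ exceeds $1$ near $z^U$, and exceeds $\theta$ near $I$, by a fixed positive amount.

Now let $z_4<\eta^k$, and consider the segment $z+u(e_4-e_1)$ for $0\le u\le\eta^k-z_4$. Its far end is regular, so it lies in $\widehat{\mathcal K}$. On its regular part $Q$ increases at a rate at least some $c_1>0$. By concavity the same holds on the whole segment.

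In case (a) the far end is attainable from $y$, by buying less of asset 1. In case (b) with $z_4<y_4$, the point $u=y_4-z_4$ is attainable, by selling less of asset 4 and giving up asset 1. This proves (a) and half of (b).

*Upper bound along $e_4$.* We claim that at regular points near $I$ the slope of $Q$ along $e_4$ is at most $\rho+\alpha+o(1)$.

For $\mathsf D_3$, concavity lets us bound the slope of $V$ by its right derivative at zero holding of asset 4. Since $y+(t/\theta)e_1\succeq y+te_4$, this derivative is at most $2+o(1)$ near $\frac12\mathcal Y_D$. So $\mathsf D_3$ contributes at most $\rho+o(1)$.

For $\mathsf U_1$, the two positions $y$ and $y+te_4$ are near $\frac\theta2\mathcal Y_U$ and have $y_1=0$. A point $z^*\in\Psi(y+te_4)$ is near $\frac\theta2z^U$, and $z_4^*\geq0$ by (a). Since $y\succeq z^*-te_1$, the slope of $V$ is at most $2/\theta+o(1)$. So $\mathsf U_1$ contributes at most $\alpha+o(1)$.

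The other outcomes have $p_xx_4\to0$, and contribute $o(1)$ by the Lipschitz bound on $V$. This proves the claim.

Finally let $t=z_4-y_4>0$ in case (b). The point $z+te_3-te_4$ is attainable from $y$, and it is regular because $h>a$. Its $Q$-value exceeds $Q(z)$ by at least $(1-\rho-\alpha-o(1))t$. As $1-\rho-\alpha=(1-\rho)^2>0$, this completes the proof, after decreasing $c_1$ if necessary. ∎

**The oscillation.** Put $\sigma=1/20$.

**Lemma 4** *Let $n\ge1$. Suppose that either*

*(+) $z\approx z(\frac9{10})$, $T^nz_4\in[R,7R]$ and $d=\sigma v$; or*

*(−) $z\approx z(\frac7{10})$, $\eta T^nz_4\in[R,7R]$ and $d=-\sigma v$.*

*Then $Q(z+d)-Q(z)\ge(\eta^2/T)^n$.*

**Proof:** Let $s$ be $\frac9{10}$ or $\frac7{10}$ as appropriate, and put $\Delta(z')=Q(z'+d)-Q(z')$. We first prove an inequality with no error term. If $z'\approx z(s)$, $z_4'\ge0$, $x\ne\mathsf N$ and $z'_4x_4\to0$, then
$$V((z'+d)x)\ge V(z'x).\tag{10}$$

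Suppose $x$ is a $\mathsf D$ outcome. By Lemma 2(b), an optimal trade from $z'x$ leads near $\frac12I$. It buys at least $\frac1{12}-o(1)$ of asset 3 and sells at least $\frac1{12\theta}-o(1)$ of asset 1. The shift $dx=\pm\frac{\sigma\ell}{2h}(-1/\theta,0,1,0)$ is too small to change these signs, and $q^D\cdot(dx)=0$. So the same target is attainable from $(z'+d)x$.

Suppose $x$ is a $\mathsf U$ outcome. An optimal trade leads near $\frac\theta2z^U$, and sells at least $\frac1{20}-o(1)$ of each of assets 2 and 3. Now $dx=\pm\frac1{40}(0,-1,1,0)$, so the same target is again attainable. This proves (10).

Next, put $z^0=z$ and choose $z^{j+1}\in\Psi(z^j\mathsf N)$ for $j\le n-2$. We claim that, uniformly in $j\le n-1$,
$$z^j\approx z(s)\qquad\text{and}\qquad z^j_4=T^jz_4.\tag{11}$$
Consider the set
$$E=\{z'\in\widehat{\mathcal K}:\ z+\eta e_4\succeq z',\ Q(z')\ge Q(z)\}.$$
Any limit $z'$ of points of $E$ satisfies $z(s)\succeq z'$ and $Q_0(z')\ge0$. Equality in (7) forces $z'=z(s')$ for some $s'$. Since $\phi(\pm v)>0$, we get $s'=s$. So $E\approx z(s)$ uniformly.

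Suppose that $z^i\in E$ and $z_4^i=T^iz_4$ for all $i\le j$, where $j\le n-2$. The outcomes $\mathsf N$ have only added tickets, in total at most $T^{n-1}z_4\le7R/(\eta T)\le\eta^k$. Hence $z+\eta e_4\succeq z^{j+1}$. Also $z^j\mathsf N\succeq z^j$, so $Q(z^{j+1})\ge Q(z^j)$. Thus $z^{j+1}\in E$, and Lemma 3(b) with zero gap gives $z_4^{j+1}=Tz^j_4$. This proves (11).

For $j\le n-2$, every outcome has $z_4^jx_4\le7R/(\eta T)\to0$. So (10) applies to all outcomes except $\mathsf N$. Since $d\mathsf N=d$, we also have $(z^j+d)\mathsf N\succeq z^{j+1}+d$. Therefore
$$\Delta(z^j)\ge\frac{\eta^2}T\,\Delta(z^{j+1}).\tag{12}$$

It remains to estimate $\Delta(z^{n-1})$. Below, $c_2$ and $C$ are positive constants depending only on $\theta$.

In case (+), (10) applies to every outcome except $\mathsf U_2$ and $\mathsf N$. After $\mathsf U_2$ the ticket holding lies in $[R,7R]$. By Lemma 2(d) and (8), the shift by $d\mathsf U_2$ then raises $V$ by at least $c_2$. The Lipschitz bound handles $\mathsf N$, and gives
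$$\Delta(z^{n-1})\ge(c_2\eta-C\eta^2)/T.$$

In case (−), (10) applies to every outcome except $\mathsf D_4$, $\mathsf U_2$ and $\mathsf N$. The same argument with $\mathsf D_4$ in place of $\mathsf U_2$ gives
$$\Delta(z^{n-1})\ge(c_2-C\eta)/T.$$

Both bounds exceed $\eta^2/T$, and (12) completes the proof. ∎

**Recurrence.** A *word* is a finite sequence of outcomes from $\{\mathsf D_1,\mathsf D_2,\mathsf D_3,\mathsf U_1\}$, possibly empty.

**Lemma 5** *There is $c_0=c_0(\theta)>0$ such that, for all small $\eta$, the following holds with an integer $K=K(\theta,\eta)$. Let $T\ge e^{1/\eta}$, $M\ge1/\eta$ and $n\ge1$. Suppose that a strategy, started at any position, has gap at most $\delta=(\eta^{k+1}/T)^n$ after every word of length at most $Kn$. Then there are two words after which its portfolios are within $KT^{-n}$ of each other before trading, and at least $c_0$ apart after trading. The expected weights of asset 2 one period later differ by at least $1/20$.*

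**Proof:** Gaps are invariant under scaling, so we rescale freely. By Lemma 2(c), the position after the word $\mathsf D_1$ is near $\mathcal Y_D$, up to scale. The strategy then trades to a point near $I$. After a further $\mathsf U_1$ the position is near $\mathcal Y_U$, up to scale, and the strategy trades to some $z\approx z^U$. Lemma 3(a) gives $\eta^k/2\le z_4=o(1)$.

From now on we use only $\mathsf D$ outcomes. Normalize each new position by $q^D\cdot y=1$, and call $y_4$ its *level*. Suppose that
$$y\ge0,\qquad y_2=0,\qquad y_3\le\tfrac15,\qquad\tfrac12\eta^k(2T)^{-n}\le y_4\le\eta^k.\tag{13}$$
Then $\delta\le4\eta y_4$. By Lemmas 2(b) and 3(b), the strategy chooses $z\approx I$ with $z_4=(1+o(1))y_4$, uniformly over (13). A further $\mathsf D$ outcome $x$ with $x_4y_4\le\eta$ multiplies the level by $(2+o(1))x_4$, and gives $y_3\le\frac19+o(1)$. So (13) persists as long as the level stays in the stated range. All levels below are in this range.

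Apply $\mathsf D_1$ exactly $n$ times. The first application gives a level in $[\eta^k/(4T),1/T]$. Each later one multiplies the level by a number in $[1/(2T),1/T]$. The resulting level lies between $\frac12\eta^k(2T)^{-n}$ and $T^{-n}$.

Next apply $\mathsf D_2$ until the level first reaches $RT^{-n}$. Each step multiplies it by a number in $[\frac32,3]$. So this takes at most $2n+K'$ steps, with $K'=K'(\theta,\eta)$, and ends at a level at most $3RT^{-n}$.

Extend this word in two ways, by $\mathsf D_2$ and by $\mathsf D_3$, and call the resulting positions $y^+$ and $y^-$. Before normalization they differ only in asset 4, by at most $4RT^{-n}/\eta$, and both have norm at least $\frac13$. For a suitable $K(\theta,\eta)$, both words have length at most $Kn$ and $\|[y^+]-[y^-]\|\le KT^{-n}$. The chosen positions $z^\pm\approx I$ satisfy
$$T^nz_4^+\in[R,7R],\qquad\eta T^nz_4^-\in[R,7R].$$
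Put $s^\pm=2hz_3^\pm$, so that $z^\pm-z(s^\pm)\to0$.

Suppose that $s^+\le\frac9{10}$. Lemma 4 applies at $z^++(\frac9{10}-s^+)v$. Concavity along $v$ then gives
$$Q(z^++\sigma v)-Q(z^+)\ge(\eta^2/T)^n>\delta.$$
The trades from $y^+$ to $z^+$ and to $z^++\sigma v$ both sell asset 1 and buy assets 2 and 3. They have the same cost, because $q^D\cdot v=0$. This contradicts $\Gamma(y^+,z^+)\le\delta$. Hence $s^+>\frac9{10}$.

Similarly, if $s^-\ge\frac7{10}$, then $Q(z^--\sigma v)-Q(z^-)>\delta$. The position $z^--\sigma v$ is attainable from $y^-$: asset 1 is still sold, asset 3 is still bought, and raising the holding of asset 2 costs at most one per unit. Hence $s^-<\frac7{10}$.

The map $s\mapsto[z(s)]$ is continuous and injective. So $\|[z^+]-[z^-]\|\ge c_0$ for some $c_0(\theta)>0$. The expected weights of asset 2 one period later are $(1-s^\pm)/2+o(1)$, which gives the last assertion. ∎

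**Completion of the proof.** Fix $\eta$ for which Lemma 5 holds. Put $p=\rho\eta/2$, a lower bound for the probability of each letter of a word. Choose $c\in(0,1)$ with
$$c<c_0/K,\qquad c\le p^K\eta^{k+1}/(K+1).$$
Suppose $\omega_\pi(T^{-n})\le c$. Since $\mathcal S$ is convex, $\omega_\pi(KT^{-n})\le Kc<c_0$. By Lemma 5, from every position some word of length at most $Kn$ leads to a gap greater than $\delta$. Hence, from every position,
$$\frac1{Kn+1}\sum_{t=1}^{Kn+1}\mathbf E\,\Gamma(y_t,z_t)\ \ge\ \frac{p^{Kn}\delta}{(K+1)^n}\ \ge\ (c/T)^n.\tag{14}$$
Apply (14) to consecutive blocks of periods and use (2). ∎

### Proof of Corollary 1

A continuous policy on the compact set $\mathcal S$ has $\omega_\pi(T^{-n})\le c$ for some $n$. Its loss is positive by Theorem 3.

Let $\pi$ be an optimal stationary policy. For every $n$, the hypothesis of Lemma 5 holds from some initial position, since otherwise (14) would give a positive loss. The last assertion of that lemma shows that the expected next weight of asset 2 is not a uniformly continuous function of the current portfolio. So the chain is not weak Feller.

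The case $m\le3$ of the equivalence is Theorem 2. For $m>4$, add copies of asset 1 to $\mathcal M(\eta,T)$. Summing the holdings of the copies turns any strategy into a four-asset strategy with the same growth rate, so $g^*$ is unchanged. Apply Lemma 5 to the strategy obtained in this way from a stationary policy. The two words in its proof differ only in their last letters, $\mathsf D_2$ and $\mathsf D_3$. The corresponding $m$-asset positions therefore differ only in asset 4, and their portfolios are within $KT^{-n}$. Summing coordinates does not increase distances, so the $m$-asset targets are at least $c_0$ apart. Thus (14) again holds for every continuous policy and some $n$. ∎

### Proof of Corollary 2

For (a), take $n=1$ and $T=L/c$ in Theorem 3.

For (b), fix $T\ge e^{1/\eta}$ with $T^{-\xi}\le c$. Let $n$ be the least integer with $T^n\ge L/c$. The loss is at least
$$(c/T)^n\ge T^{-n(1+\xi)}\ge\big(c/(TL)\big)^{1+\xi}.$$

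For (c), let $X$, $V$ and $g^*$ belong to the market in (a). Put $X^j=X+Z/j$, where $Z$ is independent of $X$ and has a smooth density supported in $[1,2]^4$. Since $X^j\ge X$ and there are no short sales, the optimal growth rate for $X^j$ is at least $g^*$.

Suppose that (c) fails for every $X^j$. Then there are $L$-Lipschitz policies $\pi_j$ with growth rate at least $g^*-c^2/(2L)$ from some initial portfolio. Write $\hat\pi_j(b)$ for the position after trading, and put
$$\Gamma_j(b)=V(b)+g^*-\mathbf EV(\hat\pi_j(b)X^j).$$
These functions are continuous and uniformly bounded below. The chain induced by $\pi_j$ and $X^j$ is weak Feller. A limit of its averaged distributions is therefore an invariant law $\mu_j$ with $\int\Gamma_j\,d\mu_j\le c^2/(2L)$.

Pass to a subsequence along which $\pi_j\to\pi$ uniformly and $\mu_j\to\mu$ weakly. If $b_j\to b$, then $\liminf_j\Gamma_j(b_j)\ge\Gamma(b,\hat\pi(b))$, where the right side is $+\infty$ if $\pi(b)\notin\mathcal K$. Skorokhod's representation and Fatou's lemma give
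$$\int\Gamma(b,\hat\pi(b))\,\mu(db)\le c^2/(2L).$$
In particular $\pi(b)\in\mathcal K$ for $\mu$-almost every $b$. At such points $[\pi_j(b_j)X^j]\to[\pi(b)X]$ a.s., so $\mu$ is invariant for $\pi$ in the original market.

Thus the $L$-Lipschitz map $\pi$ defines a strategy from $\mu$-almost every portfolio, and (14) applies to it with $n=1$. Integrating (14) against $\mu$ gives $\int\Gamma(b,\hat\pi(b))\,\mu(db)\ge c^2/L$, a contradiction. ∎
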